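# Instance-Optimal Sequencing for Submodular Targets with Deadlines

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider ordering costly items so that a monotone submodular objective reaches prescribed values by prescribed deadlines. Megow and Mestre gave a nearly exact feasibility test for additive objectives. We determine the approximability of the submodular case. Our deterministic polynomial-time algorithm either certifies that no ordering meets the targets, or reaches a $(1-1/e-\varepsilon)$ fraction of *every* target on time. The number of deadlines is arbitrary, and the constant $1-1/e$ is optimal unless P = NP. As a consequence, we approximate within a constant factor the most robust ordering of a given instance for an unknown budget. The method is a cost-sensitive greedy rule with a cap on item costs, run over a sliding window of deadlines. It also applies to linear prediction, with factor $1-e^{-\gamma}-\varepsilon$, when deadlines may be exceeded by a factor $1+\varepsilon$.

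## 1 INTRODUCTION AND BACKGROUND

Proposed by Megow and Mestre (2013), instance-sensitive guarantees compare a sequence of items with the best *sequence* for the given input. They are needed because no sequence can compete with the best *set* at every budget. With one item of cost 1 and value 1, and another of cost 2 and value $M$, either order loses a factor of at least $M$ at some budget. One can still ask which performance curves an instance allows, and how to attain them.

Formally, we have a set $N$ of $n$ items with positive integer costs $c(x)$, and a value oracle for a monotone function $F$ with $F(\emptyset)=0$. For an ordering $G$, let $G_{\langle B\rangle}$ be its longest prefix of cost at most $B$. A *profile* is a list of positive integer deadlines $D_j$ with targets $V_j>0$. An ordering *meets* the profile if $F(G_{\langle D_j\rangle})\ge V_j$ for all $j$. An *$\alpha$-test* either reports correctly that no ordering meets the profile, or returns $G$ with

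$$F(G_{\langle D_j\rangle})\ge \alpha V_j\qquad\text{for all } j. \tag{1}$$

Megow and Mestre give a $(1-\varepsilon)$-test for additive $F$, derive a nearly most robust ordering for each instance, and call for such guarantees in other problems. For submodular $F$, the factor $1-1/e$ is classical in two cases: one deadline (Sviridenko, 2004), and unit costs (Nemhauser et al., 1978). To our knowledge, no constant-factor test was known for general costs and arbitrarily many deadlines.

Each deadline contributes an objective of its own, so the problem is related to multi-objective submodular maximization. There, factors near $1-1/e$ are known for constantly many objectives over a matroid (Chekuri et al., 2010), and for a number of objectives that is small relative to a cardinality bound (Udwani, 2018). For arbitrarily many unrelated objectives, no positive factor is possible unless P = NP (Krause et al., 2008).

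Other work on uncertain budgets changes the model. Disser et al. (2017), Kawase et al. (2018) and Klimm and Knaack (2022) allow an item that does not fit to be discarded at no cost. Münch et al. (2024) assume that the budget is at least the largest cost, and Bienkowski et al. (2026) assume unit costs. Another line maximizes a sum or an expectation over budgets (Kawase et al., 2018; Zhang et al., 2022; D'Onofrio et al., 2023). A good sum may have value zero at a particular deadline, so it does not give (1).

Closely related is the work of Hu et al. (2016) on anytime linear prediction. Following Streeter and Golovin (2008), they select by gain per unit cost, and bound this rate against an arbitrary competitor. They also cap the cost of the next item, so that no item delays the sequence for long. This competes with the best set of cost $B$ at cost $4B$, and they show that 4 is necessary for that benchmark.

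We use such a rate bound against a competing sequence. Our own cap, a small fraction of a reserved budget, lets one greedy process serve several deadlines without overrunning any. The rate bound holds *from any current set*, so a stalled process refutes a small part of our guess about the competitor, whatever was selected earlier.

We also borrow three standard tools. The weights are those of Young (2001) for mixed packing and covering; Azar and Gamzu (2012) use similar prices for submodular packing. Items of large gain are taken separately, as in Udwani (2018). We enumerate expensive items and discard a group of low value, in the spirit of Kulik et al. (2013).

**Contributions**

- We give a deterministic polynomial-time $(1-1/e-\varepsilon)$-test for monotone submodular objectives. The constant is optimal unless P = NP.
- We approximate the best robustness factor of each instance within $(1-1/e)^2-\varepsilon$. We do not claim that this second constant is optimal.
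- We extend the test to linear and generalized linear prediction, with deadlines stretched by $1+\varepsilon$.

Running times are polynomial for fixed $\varepsilon$, with an exponent polynomial in $1/\varepsilon$.

## 2 SLIDING-WINDOW GREEDY METHOD

This section describes a method that needs less than submodularity. Write $F(A\mid S)=F(S\cup A)-F(S)$. We assume a computable *score* $\Delta$ and a known rational $\gamma\in(0,1]$ such that, for all $x$, $A$ and $S$,

$$0\le\Delta(x\mid S)\le F(\{x\}\mid S),\qquad \sum_{x\in A}\Delta(x\mid S)\ge\gamma F(A\mid S). \tag{2}$$

For submodular $F$, the marginal gain is a score with $\gamma=1$. For linear prediction, a multiple of the squared gradient norm is a score (Appendix B).

Fix $\eta$ such that $1/\eta\ge20$ is an integer. The window lengths and the cost cap are

$$w=\eta^{-3},\qquad \ell=w/\eta,\qquad m=\ell+w,\qquad \delta=(\eta/m)^3 .$$

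The greedy rule also uses

$$\mu=\frac m\eta,\qquad \beta=\frac\eta\mu,\qquad \theta=\frac1{1-5\eta},\qquad \sigma=\frac{\gamma(1-7\eta)}m .$$

The method receives *levels* $k=1,\dots,K$ with deadlines $d_k$ and goals $U_k\ge0$. It also receives an integer $h$ and a finite set $\mathcal B$ of nonnegative rationals. Sections 4 and 5 derive these from a profile. Ranges of level and block indices are always intersected with $\{1,\dots,K\}$.

**Definition 2.1.** A *block* is a pair $(H,b)$ with $H\subseteq N$, $|H|\le h$ and $b\in\mathcal B$. A *plan* is a sequence of blocks $(H_i,b_i)_{i\le K}$ such that, with $H_0=\emptyset$,

$$\sum_{i\le k}\big(c(H_i\setminus H_{i-1})+b_i\big)\le d_k\qquad\text{for all }k. \tag{3}$$

A pair $(x,i)$ is *admissible* if $c(x)\le\delta b_i$. The plan is *sound* if there are sets $L_i\subseteq N$ such that $c(L_i)\le(1+\eta)b_i$, every pair $(x,i)$ with $x\in L_i$ is admissible, and

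$$F\Big(\bigcup_{k-w<i\le k}(H_i\cup L_i)\Big)\ge U_k\qquad\text{for all }k. \tag{4}$$

A block thus names a few items and reserves a budget for cheap ones. Algorithm 1 spends the reserve of block $i$ on a set $G_i$. Throughout, $P_k=\bigcup_{i\le k}(H_i\cup G_i)$ is the current set of level $k$. Stage $s$ works on the levels $A_s=\{k:s-\ell<k\le s\}$ and the blocks $I_s=\{i:s-m<i\le s\}$.

> **Algorithm 1: Sliding-Window Greedy**
>
> **Input:** a plan.
>
> Set every $G_i=\emptyset$. For $s=1,\dots,K+\ell-1$:
>
> 1. For $k\in A_s$, fix $q_k=\sigma\max\{U_k-F(P_k),0\}$ and $\tau_k=F(P_k)+q_k$, and set $u_k=1$. Call $k$ *open* while $F(P_k)<\tau_k$. For $i\in I_s$, set $y_i=1$.
> 2. While some level is open, do the following. Let $\bar u=\sum_{k\text{ open}}u_k$ and $\bar y=\sum_{i\in I_s}y_i$. For each admissible $(x,i)$ with $i\in I_s$, let $p(x,i)=m\,c(x)/b_i$. Let $a_k(x,i)=\Delta(x\mid P_k)/q_k$ if $k$ is open and $i\le k$, and $a_k(x,i)=0$ otherwise.
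>    - *Jump.* If some $a_k(x,i)>\beta$, add $x$ to $G_i$ for one such pair.
>    - *Greedy step.* Otherwise, choose a pair with
>    $$\frac{\sum_k u_k\,a_k(x,i)}{y_i\,p(x,i)}\ \ge\ \theta\,\frac{\bar u}{\bar y}. \tag{5}$$
>    Multiply each $u_k$ by $1-\mu a_k(x,i)$, multiply $y_i$ by $1+\mu p(x,i)$, and add $x$ to $G_i$. If no pair satisfies (5), stop and *fail at stage $s$*.
>
> **Output:** the ordering $P_1,\ P_2\setminus P_1,\ \dots,\ P_K\setminus P_{K-1},\ N\setminus P_K$.

Criterion (5) is a gain per unit cost. Gains count more for levels that lag, and costs count more in blocks that have spent much.

Before the analysis, we explain why several levels are served together. Let $F$ measure the coverage of two regions of weight 1. Each region is tiled by $t\ge1/\delta$ unit-cost items, and an item $z$ of cost $t$ covers the second region. The plan $(\emptyset,t),(\{z\},0)$ is sound for goals $1,2$ at deadlines $t,2t$. A rule that fills the first block for the first level alone may tile the second region. Then $z$ adds nothing, and the second level gets only half of its goal.

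There are exponentially many plans, so we cannot try them all. Algorithm 2 learns from each failure instead.

> **Algorithm 2: Window Elimination**
>
> 1. Start with an empty list of forbidden windows.
> 2. Find a plan that matches no forbidden window. If there is none, report that no sound plan exists.
> 3. Run Algorithm 1 on this plan. If it succeeds, return its ordering. If it fails at stage $s$, forbid the window $\big(s,(H_i,b_i)_{i\in I_s}\big)$ and go to step 2.

## 3 THEORETICAL ANALYSIS

This section shows that Algorithm 2 succeeds whenever a sound plan exists. The work lies in Lemma 3.1. Theorem 3.2 follows from it by dynamic programming, which we leave to Appendix A.

**Lemma 3.1 (main).** *Run Algorithm 1 on any plan.*

*(a) If it succeeds, then $c(P_k)\le d_k$ and $F(P_k)\ge(1-8\eta)(1-e^{-\gamma})U_k$ for all $k$.*

*(b) If it fails at stage $s$, then no sound plan has the same blocks on $I_s$.*

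**Theorem 3.2.** *Algorithm 2 either reports correctly that no sound plan exists, or returns $G$ with*

$$F(G_{\langle d_k\rangle})\ge(1-8\eta)(1-e^{-\gamma})U_k\qquad\text{for all }k.$$

*Its running time is polynomial in the input length and in $\big((n+1)^h|\mathcal B|\big)^m$.*

Neither $\delta$ nor $m$ depends on the number $K$ of levels. The usual analysis of multiplicative weights over all levels at once would need a cap that shrinks with $K$, and hence more named items per block. The window avoids this. It also makes part (b) a statement about only $m$ blocks.

Lemma 3.1 rests on the following two lemmas.

**Lemma 3.3 (Using the Cap).** *Each stage makes at most $nm$ additions, and adds cost at most $b_i/m$ to $G_i$ for each $i\in I_s$.*

**Lemma 3.4 (Using the Competitor).** *If the input plan agrees with a sound plan on $I_s$, then stage $s$ does not fail, whatever the sets $G_i$ are when it starts.*

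*Proof (of Lemma 3.1, using Lemmas 3.3 and 3.4).* Part (b) is Lemma 3.4. For part (a), each block belongs to $I_s$ in at most $m$ stages. Hence $c(G_i)\le b_i$, and (3) gives $c(P_k)\le d_k$.

Level $k$ belongs to $A_s$ in exactly $\ell$ stages. Each of them multiplies the gap $\max\{U_k-F(P_k),0\}$ by at most $1-\sigma$, and the gap never grows. We have

$$\sigma\ell=\gamma\,\frac{1-7\eta}{1+\eta}\ge\gamma(1-8\eta).$$

Therefore $F(P_k)\ge(1-e^{-\gamma(1-8\eta)})U_k$. The claim follows from the concavity of $t\mapsto1-e^{-t}$. ∎

*Proof (of Lemma 3.3).* Every selected pair has $a_k(x,i)>0$ for some $k\ge i$. By (2), $x\notin P_k$, so $x$ is new to $G_i$. This bounds the number of additions.

Define the *load* of block $i$ as the sum of $p(x,i)$ over its additions in this stage. We must show that it is at most 1. The cap gives $p(x,i)\le m\delta$.

Each jump raises $F(P_k)$ by more than $\beta q_k$ for some open $k$. As $1/\beta$ is an integer, there are at most $\ell/\beta$ jumps. All jumps and the last greedy step of the stage together contribute load at most

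$$(\ell/\beta+1)\,m\delta\le m^2\delta/\beta=\eta .$$

It remains to bound by $1-\eta$ the load $\Lambda_i$ from the other greedy steps. We may assume that a greedy step occurs.

We claim that $\bar u\,\bar y^{\theta}$ never increases during the stage. The weights $u_k$ stay positive, because $\mu a_k\le\mu\beta=\eta$ in greedy steps. So closing a level only decreases $\bar u$, which covers jumps. In a greedy step, put $z=\mu y_ip(x,i)/\bar y$. Then $\bar y$ is multiplied by $1+z\le e^z$. By (5), $\bar u$ is multiplied by at most $1-\theta z\le e^{-\theta z}$. This proves the claim, and so $\bar u\,\bar y^\theta\le m^{1+\theta}$ throughout.

Consider the moment just before the last greedy step. Some level $k$ is open. Each earlier greedy step raised $F(P_k)$ by at least $a_kq_k$, so those values $a_k$ sum to less than 1. For $0\le t\le\eta$ we have

$$\ln(1-t)\ge-\frac t{1-\eta},\qquad \ln(1+t)\ge\frac t{1+\eta}.$$

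Since also $\mu p(x,i)\le\mu m\delta\le\eta$, at this moment

$$\bar u\ge u_k\ge e^{-\mu/(1-\eta)},\qquad \bar y\ge y_i\ge e^{\mu\Lambda_i/(1+\eta)}.$$

Taking logarithms, and using $\theta\ge1$ and $2\ln m\le m=\eta\mu$, we obtain

$$\frac{\theta\mu\Lambda_i}{1+\eta}-\frac{\mu}{1-\eta}\le(1+\theta)\ln m\le\theta\eta\mu .$$

Thus

$$\Lambda_i\le\eta(1+\eta)+\frac{(1+\eta)(1-5\eta)}{1-\eta}\le2\eta+(1-3\eta)=1-\eta. \qquad ∎$$

*Proof (of Lemma 3.4).* Take the sets $L_i$ of the sound plan, and let $\mathcal L=\{(x,i):i\in I_s,\ x\in L_i\}$. These pairs are admissible in the input plan.

Consider any iteration and any open level $k$. All indices $k-w<i\le k$ lie in $I_s$, so $P_k$ contains the sound plan's sets $H_i$ for these indices. By (2), (4) and monotonicity,

$$\sum_{(x,i)\in\mathcal L}a_k(x,i)\ge\frac{\gamma\,(U_k-F(P_k))}{q_k}\ge\frac{\gamma\,(U_k-\tau_k)}{q_k}=\frac{\gamma(1-\sigma)}{\sigma}.$$

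As $\sigma\le\eta$, the right side is at least $m(1-\eta)/(1-7\eta)\ge\theta m(1+\eta)$. In particular, $\mathcal L$ is nonempty. Summing over the open levels, and using $c(L_i)\le(1+\eta)b_i$, we get

$$\sum_{\mathcal L}\sum_ku_ka_k(x,i)\ge\theta m(1+\eta)\,\bar u,\qquad \sum_{\mathcal L}y_i\,p(x,i)\le m(1+\eta)\,\bar y .$$

Hence some pair in $\mathcal L$ satisfies (5). ∎

## 4 OPTIMAL APPROXIMATION AT ALL DEADLINES

So far our guarantee is relative to sound plans, in which each goal is reached by the last $w$ blocks alone. This section shows that, for submodular $F$, every ordering yields such a plan with little loss in value and no extra cost. We first record the limit on any test.

**Theorem 4.1.** *Unless P = NP, there is no polynomial-time $(1-1/e+\varepsilon)$-test for any fixed $\varepsilon>0$, even for coverage functions with unit costs and one deadline.*

*Proof.* Run the test with deadline $k$ and each integer target up to the size of the universe. The best returned prefix is a $(1-1/e+\varepsilon)$-approximation for maximum $k$-coverage. Feige (1998) proved that this is impossible unless P = NP. ∎

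**Theorem 4.2.** *For every fixed $\varepsilon>0$, there is a deterministic polynomial-time $(1-1/e-\varepsilon)$-test for monotone submodular functions, with arbitrary costs and arbitrarily many deadlines.*

*Proof.* Take $\gamma=1$ and $\eta\le\varepsilon/11$. Let $T_k=V_{\min}(1+\eta)^{k-1}$, and let $K$ be the last index with $T_K\le V_{\max}$. Set

$$d_k=\min\{D_j:V_j\ge T_k\},\qquad U_k=(1-\eta)^2T_k,\qquad g=w^2/\eta,\qquad h=2g/\delta .$$

Let $\mathcal B$ consist of 0 and the powers of $1+\eta$ in $[1,c(N)]$. Both $K$ and $|\mathcal B|$ are polynomial in the input length. We run Algorithm 2.

Suppose it returns $G$. Given $j$, take the largest $k$ with $T_k\le V_j$. Then $d_k\le D_j$ and $T_k\ge V_j/(1+\eta)$, so

$$F(G_{\langle D_j\rangle})\ge\frac{(1-8\eta)(1-\eta)^2}{1+\eta}\Big(1-\frac1e\Big)V_j\ge\Big(1-\frac1e-\varepsilon\Big)V_j .$$

It remains to construct a sound plan from an ordering $S$ that meets the profile.

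*(Step 1: recent blocks suffice.)* Let $O_0=\emptyset$, and let $O_k$ be the shortest prefix of $S$ with value at least $T_k$. Then $c(O_k)\le d_k$. Let $x_k$ be the last item of $O_k$, and put

$$R_k=O_k\setminus(O_{k-1}\cup\{x_k\}),\qquad E_k=R_k\cup\{x_k\},\qquad W_k=\bigcup_{k-w<i\le k}E_i .$$

If $O_k\ne O_{k-1}$, then $E_k=O_k\setminus O_{k-1}$. Otherwise $E_k=\{x_{k-1}\}$. An item of $R_k$ lies in no other $E_i$.

For $k\le w$ we have $W_k=O_k$. For $k>w$, put $j=k-w+1$. Then $O_k\subseteq W_k\cup(O_j\setminus\{x_j\})$. By the minimality of $O_j$,

$$F(O_j\setminus\{x_j\})<T_j=(1+\eta)^{1-w}T_k\le\eta T_k .$$

Subadditivity now gives $F(W_k)\ge(1-\eta)T_k$ for all $k$.

*(Step 2: enforcing the cap.)* We process $i=1,\dots,K$ in turn. We may delete items from $E_i$, and we update the sets $W_k$ accordingly. If $|R_i|<h$, set $H_i=E_i$, $L_i=\emptyset$ and $b_i=0$.

Otherwise, split the $h$ most expensive items of $R_i$ into $g$ groups of $2/\delta$ items. Let $L_i$ be the rest of $R_i$. For each $k$ with $i\le k<i+w$, the groups $Z$ are disjoint subsets of the current $W_k$. Submodularity gives

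$$\sum_Z\frac{F(W_k)-F(W_k\setminus Z)}{F(W_k)}\le1 .$$

Sum this over the at most $w$ values of $k$. Some group $Z$ then has relative loss at most $w/g$ for all of them. Delete $Z$ from $E_i$, and set $H_i=E_i\setminus L_i$. Let $b_i$ be the largest power of $1+\eta$ not exceeding $c(Z)+c(L_i)$.

Then $|H_i|\le h$ and $c(L_i)\le(1+\eta)b_i$. Each $x\in L_i$ is no more expensive than any item of $Z$, so

$$c(x)\le\delta\,c(Z)/2\le\delta b_i .$$

Each $W_k$ undergoes at most $w$ deletions. It keeps at least a fraction $(1-w/g)^w\ge1-\eta$ of its value, which proves (4).

*(Step 3: cost.)* We always have $x_i\in H_i$. If $O_i=O_{i-1}$, then $H_i\subseteq H_{i-1}$ and $b_i=0$. Otherwise $c(H_i)+b_i\le c(O_i\setminus O_{i-1})$. So the left side of (3) is at most $c(O_k)\le d_k$, and the plan is sound. ∎

The test yields instance-sensitive guarantees. Let $\mathrm{OPT}(B)$ be the largest value of a set of cost at most $B$. The *robustness factor* $\rho(G)$ is the minimum of $F(G_{\langle B\rangle})/\mathrm{OPT}(B)$ over integers $B$ with $\mathrm{OPT}(B)>0$.

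**Corollary 4.3.** *Let $F$ be monotone submodular with $F(N)>0$, and fix $\varepsilon>0$. In deterministic polynomial time, one can find an ordering that maximizes*

*(a) $\min_jF(G_{\langle D_j\rangle})/V_j$, for any given profile, within a factor $1-1/e-\varepsilon$;*

*(b) $\rho(G)$ within a factor $(1-1/e)^2-\varepsilon$.*

The proof is in Appendix A. The second factor $1-1/e$ in (b) is spent on estimating $\mathrm{OPT}(B)$ itself.

## 5 BI-CRITERIA APPROXIMATION FOR LINEAR PREDICTION

Step 1 above uses subadditivity, which can fail in linear prediction. A feature that is useless alone may become valuable much later. If the deadlines can be stretched slightly, a plan can pay for old items again once their cost is negligible.

**Theorem 5.1.** *Assume only monotonicity and (2), and fix $\varepsilon>0$. A deterministic polynomial-time algorithm either reports correctly that no ordering meets the profile, or returns $G$ with*

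$$F(G_{\langle(1+\varepsilon)D_j\rangle})\ge(1-e^{-\gamma}-\varepsilon)V_j\qquad\text{for all }j.$$

*Proof.* Take $\eta\le\varepsilon/8$. Let $B_k=(1+\eta)^{k-1}$, and let $K$ be the first index with $B_K\ge\max_jD_j$. Set

$$d_k=(1+3\eta)B_k,\qquad U_k=\max\big(\{0\}\cup\{V_j:D_j\le B_k\}\big),\qquad h=1/(\delta\eta^2).$$

Let $\mathcal B$ consist of the numbers $t\eta^2B_k$ for $k\le K$ and integers $1\le t\le\eta^{-2}$. We run Algorithm 2. For each $j$, the first $k$ with $B_k\ge D_j$ satisfies $U_k\ge V_j$ and $d_k\le(1+5\eta)D_j$. By Theorem 3.2, a returned ordering has the stated guarantee.

Now suppose that $S$ meets the profile. Let $O_k=S_{\langle B_k\rangle}$ for $k\ge1$, and $O_k=\emptyset$ for $k\le0$. Put

$$E_i=(O_i\setminus O_{i-1})\cup O_{i-w}.$$

Let $H_i$ contain the items of $E_i$ that cost more than $\delta\eta^2B_i$, and let $L_i=E_i\setminus H_i$. Let $b_i$ be the least positive multiple of $\eta^2B_i$ that is at least $c(L_i)$.

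Since $c(E_i)\le B_i$, we have $|H_i|\le h$ and $b_i\in\mathcal B$. The items of $L_i$ are admissible for block $i$. The union of $E_i$ over $k-w<i\le k$ is $O_k$, so (4) holds. Finally, $(1+\eta)^{-w}\le\eta^2$ gives $c(O_{i-w})\le\eta^2B_i$. The left side of (3) is therefore at most

$$c(O_k)+2\eta^2\sum_{i\le k}B_i\le B_k+2\eta(1+\eta)B_k\le d_k .$$

Hence a sound plan exists. ∎

Consider explained variance with whitened feature groups and ridge parameter $\lambda$. Let $\lambda^*$ be the least eigenvalue of the sample covariance, with $\lambda^*+\lambda>0$. By Appendix B, Theorem 5.1 applies with any positive rational $\gamma\le(\lambda^*+\lambda)/(1+\lambda)$, the constant of Hu et al. (2016). We leave open whether the stretch can be removed for this objective.

## A Remaining Proofs

### A.1 Proof of Theorem 3.2

There are at most $Q=(n+1)^h|\mathcal B|$ blocks, and hence at most $(K+\ell)Q^m$ windows. Every failure forbids a new window, which bounds the number of runs of Algorithm 1. By Lemma 3.1(b), no window of a sound plan is ever forbidden, so a negative report is correct. A returned ordering has the stated value by Lemma 3.1(a).

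Step 2 of Algorithm 2 is a dynamic program. A state consists of an index $k$ and the last $\min\{k,m\}$ blocks. It stores the least value of the left side of (3) over the partial plans that end in this state, obey (3) so far, and match no forbidden window ending by index $k$.

Each window occupies at most $m$ consecutive indices, so it can be checked when its last block is appended. The added cost depends only on the last two blocks. A lower stored cost never excludes a continuation. The program therefore finds a plan whenever one exists, using at most $KQ^m$ states.

By Lemma 3.3, each stage of Algorithm 1 has polynomially many steps. Each weight is a product of at most $nm$ rationals of polynomial length. This gives the running time. ∎

### A.2 Proof of Corollary 4.3

Let $v_0$ be the least positive value of a single item. By submodularity, all positive values of $F$ lie in $[v_0,F(N)]$. It suffices to prove both claims with $O(\varepsilon)$ in place of $\varepsilon$.

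(a) If the optimum $\alpha^*$ is zero, any ordering will do. Otherwise $\alpha^*\in[v_0/V_{\max},\,F(N)/V_{\min}]$. Apply Theorem 4.2 to the targets $\alpha V_j$, for each $\alpha$ on a geometric grid of ratio $1+\varepsilon$ that covers this interval. Keep the best output. The largest grid value $\alpha\le\alpha^*$ must produce an ordering, and it satisfies $\alpha\ge\alpha^*/(1+\varepsilon)$.

(b) The deterministic algorithm of Sviridenko (2004) finds, in polynomial time, a set of cost at most $B$ whose value $A(B)$ is at least $(1-1/e)\mathrm{OPT}(B)$. We take $A(0)=0$ and $A(c(N))=F(N)$. For each $V_j=(v_0/2)(1+\varepsilon)^j\le F(N)$ with $j\ge0$, bisection finds an integer $D_j$ with

$$A(D_j-1)<V_j\le A(D_j).$$

This does not require $A$ to be monotone.

Let $\rho^*$ be the best robustness factor. An ordering that attains it has value at least $\rho^*\mathrm{OPT}(D_j)\ge\rho^*V_j$ at $D_j$. So part (a) gives $G$ with $F(G_{\langle D_j\rangle})\ge(1-1/e-\varepsilon)\rho^*V_j$ for all $j$.

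Given an integer $B$ with $\mathrm{OPT}(B)>0$, take the largest $V_j\le(1-1/e)\mathrm{OPT}(B)$. Then $(1-1/e)\mathrm{OPT}(D_j-1)<V_j$, so $\mathrm{OPT}(D_j-1)<\mathrm{OPT}(B)$ and $D_j\le B$. Also $V_j\ge(1-1/e)\mathrm{OPT}(B)/(1+\varepsilon)$, and the claim follows. ∎

## B Scores for Generalized Linear Models

We verify (2) by the smoothness and convexity argument of Hu et al. (2016). With marginal gains as scores, (2) is a bound on the submodularity ratio of Das and Kempe (2011).

Let the items be disjoint groups of coordinates. Let $r$ be a differentiable risk that is $\kappa_-$-strongly convex, and $\kappa_+$-smooth along each single group. Let $v_S$ minimize $r$ over vectors supported on $S$, and define

$$F(S)=r(0)-r(v_S),\qquad \Delta(x\mid S)=\frac{\|\nabla_xr(v_S)\|^2}{2\kappa_+}.$$

A gradient step with step size $1/\kappa_+$ on group $x$ lowers the risk by at least $\Delta(x\mid S)$. This is the first part of (2).

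The gradient at $v_S$ vanishes on $S$. With $z=v_{S\cup A}-v_S$, strong convexity gives

$$F(A\mid S)\le-\langle\nabla r(v_S),z\rangle-\frac{\kappa_-}2\|z\|^2\le\sum_{x\in A}\frac{\|\nabla_xr(v_S)\|^2}{2\kappa_-}.$$

Thus (2) holds with $\gamma=\kappa_-/\kappa_+$. For ridge regression with whitened groups, $\kappa_-=\lambda^*+\lambda$ and $\kappa_+=1+\lambda$.
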